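# A DIRECT PROOF OF LUNA'S THEOREM ON SUBGRADIENTS ALONG A REFLEXIVE SUBSPACE

Claude

*Autonomous unpublished manuscript*

Let $f$ be a lower semicontinuous proper convex function on a real Banach space. G. Luna [7, Theorem 1.5] proved that a subgradient of $f$ along a reflexive subspace $N$ can be approximated on $N$ by true subgradients at nearby points. The one dimensional case is the result from which P. D. Taylor [8] deduced the maximal monotonicity of $\partial f$. Luna first constructs an approximate subgradient and then corrects it by the Brøndsted–Rockafellar–Phelps lemma, tracking the effect of the correction through a series of estimates. This note gives a proof (Theorem 1.3) with no approximate subgradient and no correction. The space is renormed by $\delta\|x\|+k\,d(x,N)$, and a single descent in this norm yields all the required bounds together. No variational principle, support point theorem or sum rule is assumed. Two complements follow: the theorem fails for every proper closed subspace that is not reflexive (Proposition 1.4), and a norm of the same form proves Luna's dual theorem (Theorem 2.1).

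**1.** Throughout, $E$ is a real Banach space with dual $E^*$. A function $f:E\to(-\infty,\infty]$ is *proper* if $\operatorname{dom}f=\{x\mid f(x)<\infty\}$ is nonempty, and "l.s.c." means lower semicontinuous. For $z\in\operatorname{dom}f$, we write $z^*\in\partial f(z)$ when $z^*\in E^*$ and $\langle x,z^*\rangle\le f(z+x)-f(z)$ for all $x\in E$. For a subspace $N$, the norm of the restriction of $x^*$ to $N$ is written $\|x^*\|_N$. The distance $d(x,N)$ is a seminorm in $x$ which vanishes on $N$ and is at most $\|x\|$.

The proof of Luna's theorem uses three textbook facts.

(a) The closed unit ball of a reflexive space is weakly compact.

(b) A closed convex set is weakly closed.

(c) (Hahn–Banach.) A real-valued convex function $q$ on $E$ with $q(0)=0$ majorizes a linear functional.

Fact (c) is the usual form of the Hahn–Banach theorem applied to the sublinear function $\lim_{t\downarrow0}q(tx)/t\le q(x)$.

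We begin by choosing the norm. This is the only step that uses reflexivity.

LEMMA 1.1. *Let $h$ be a l.s.c. proper convex function on $E$ with $h(0)=0$, and assume that $h\ge0$ on a reflexive subspace $N$. Given $\delta>0$, there is a $k>0$ for which the equivalent norm*
$$p(x)=\delta\|x\|+k\,d(x,N)$$
*has the following property: if $h(x)+p(x)\le0$, then $h(x)>-\delta^2$.*

*Proof.* Otherwise, for each $k=1,2,\dots$ the property fails at some point $u_k$. Put $x_k=t_ku_k$, where $t_k=-\delta^2/h(u_k)\in(0,1]$. Convexity of $h$ and homogeneity of the norm give
$$h(x_k)\le-\delta^2,\qquad \delta\|x_k\|+k\,d(x_k,N)\le\delta^2 .$$
So there is a bounded sequence $(n_k)$ in $N$ with $\|x_k-n_k\|\to0$. By (a) it has a weak cluster point $n\in N$, which is also a weak cluster point of $(x_k)$. By (b), $h(n)\le-\delta^2$, a contradiction. ∎

The next statement is a form of the Brøndsted–Rockafellar lemma [2], and we prove it in full. The iteration is a variant of the usual proof of Ekeland's principle [3]. The function $g$ is the classical Lipschitz envelope (see [4]); it both directs the iteration and supplies the subgradient.

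PROPOSITION 1.2. *Let $h$ be a l.s.c. proper convex function on $E$ with $h(0)=0$, and let $p$ be an equivalent norm on $E$. If $h$ is bounded below on $S=\{x\mid h(x)+p(x)\le0\}$, then there are $w\in S$ and $w^*\in\partial h(w)$ with $|\langle x,w^*\rangle|\le p(x)$ for all $x\in E$.*

*Proof.* Define
$$g(x)=\inf_{u\in E}\,\{h(u)+p(u-x)\}.$$
Then $g\le h$ and $g(x)\le g(x')+p(x-x')$. The value $g(0)$ is finite, because $h+p$ is bounded below on $S$, positive off $S$, and zero at $0$. Hence $g$ is real-valued and continuous. It is convex, since $h(u)+p(u-x)$ is jointly convex in $(u,x)$.

Starting from $x_0=0$, choose $x_{j+1}$ so that
$$h(x_{j+1})+p(x_{j+1}-x_j)\le\min\{h(x_j),\ g(x_j)+2^{-j}\}.\tag{1}$$
If $g(x_j)=h(x_j)$, take $x_{j+1}=x_j$. Otherwise the right side exceeds the infimum $g(x_j)$, so a choice exists.

Summing the first bound in (1) gives
$$p(x_j)\le\sum_{i<j}p(x_{i+1}-x_i)\le-h(x_j).$$
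Thus $x_j\in S$, and so the sums are bounded. By completeness, $(x_j)$ converges to a point $w$ of the closed set $S$. The second bound in (1) gives $h(w)\le\liminf h(x_{j+1})\le g(w)$, so $h(w)=g(w)$.

By (c) there is a linear functional $w^*$ such that, for all $x$,
$$\langle x,w^*\rangle\le g(w+x)-g(w)\le\min\{p(x),\ h(w+x)-h(w)\}.$$
Hence $|w^*|\le p$, so $w^*$ is continuous, and $w^*\in\partial h(w)$. ∎

THEOREM 1.3. [*Luna*]. *Let $N$ be a reflexive subspace of the Banach space $E$, and let $f$ be l.s.c., proper and convex on $E$. Let $y\in\operatorname{dom}f$ and $y^*\in E^*$ satisfy*
$$f(y+n)\ge f(y)+\langle n,y^*\rangle\qquad(n\in N).$$
*Given $\varepsilon>0$, one can find $z\in\operatorname{dom}f$ and $z^*\in\partial f(z)$ with*
$$\|z^*-y^*\|_N\le\varepsilon,\qquad\|y-z\|\le\varepsilon,\qquad|\langle y-z,z^*\rangle|\le\varepsilon .$$

*Proof.* We may take $\varepsilon\le1$. Put $\delta=\varepsilon/(1+\|y^*\|)$ and
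$$h(x)=f(y+x)-f(y)-\langle x,y^*\rangle .$$
Take $p$ from Lemma 1.1, and then $w,w^*$ from Proposition 1.2. Since $w\in S$,
$$\delta\|w\|\le p(w)\le-h(w)<\delta^2 .$$
Set $z=y+w$ and $z^*=y^*+w^*$. Then $z^*\in\partial f(z)$ and $\|y-z\|<\delta\le\varepsilon$. On $N$ we have $|w^*|\le p=\delta\|\cdot\|$, so $\|z^*-y^*\|_N\le\varepsilon$. Finally,
$$|\langle y-z,z^*\rangle|\le p(w)+\|w\|\,\|y^*\|\le\delta^2+\delta\|y^*\|\le\varepsilon .\qquad∎$$

The same point also satisfies $|f(z)-f(y)|=|h(w)+\langle w,y^*\rangle|\le\varepsilon$.

We compare this with the earlier arguments. Luna separates the epigraph of $h$ from a lowered copy of the unit ball of $N$. He then moves the separating hyperplane to a supporting one by a quoted lemma, renormalizes it, and estimates the result [7, Lemma 1.1, Proposition 1.3, Corollary 1.4]. The shortest alternative known to us keeps the first separation and then applies Borwein's refinement [1] of the Brøndsted–Rockafellar lemma. That refinement rests on a renorming by the approximate subgradient, Ekeland's principle and the sum rule. Both routes produce a functional whose norm on $E$ is uncontrolled, and must then perturb it while keeping it small on $N$ and on the unknown vector $z-y$. In the proof above, the only functional constructed is the final one, and both smallness conditions are instances of $|w^*|\le p$.

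The idea of renorming to gain extra estimates is Borwein's. Penalization by a large multiple of a distance function is also well known. Jules and Lassonde [6] use it, with Ekeland's principle and a sum rule, to extend the Taylor–Borwein formula for directional derivatives. The simplification here comes from making the penalty part of the norm in which one descends, so that it never has to be split off from $h$ again.

Luna pointed out that some restriction on $N$ is needed, and discussed a hyperplane of $l^\infty$. For $N=E$ the conclusion is trivial, with $z=y$ and $z^*=y^*$. For every other closed subspace, reflexivity is necessary. Here, and only here, we use James's theorem [5]: on every nonreflexive Banach space, some continuous linear functional fails to attain its norm on the closed unit ball.

PROPOSITION 1.4. *Let $N\ne E$ be a closed nonreflexive subspace of $E$. There are a l.s.c. proper convex function $f$ with $f(0)=0$ and a functional $y^*\in E^*$ such that $f\ge y^*$ on $N$, but $\|z^*-y^*\|_N\ge1$ for every subgradient $z^*$ of $f$ at any point.*

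*Proof.* By James's theorem and Hahn–Banach extension, there is $y^*\in E^*$ with $\|y^*\|_N=1$ and $\langle n,y^*\rangle<\|n\|$ for all nonzero $n\in N$. Fix $e\notin N$ and put
$$K=\{n+te\mid n\in N,\ t\ge\|n\|-\langle n,y^*\rangle\}.$$
The map $(n,t)\mapsto n+te$ is an isomorphism of $N\times\mathbb R$ onto a closed subspace, so $K$ is a closed convex cone. Let $f=0$ on $K$ and $f=\infty$ elsewhere. Since $K\cap N=\{0\}$, we have $f\ge y^*$ on $N$.

If $z^*\in\partial f(z)$, then $z^*\le0$ on $K$, because $z+K\subset K$. Choose unit vectors $n_j\in N$ with $t_j=1-\langle n_j,y^*\rangle\to0$. Then $n_j+t_je\in K$, and therefore
$$\|y^*-z^*\|_N\ge\langle n_j,y^*-z^*\rangle\ge1-t_j+t_j\langle e,z^*\rangle\to1 .\qquad∎$$

**2.** Proposition 1.2 also yields the dual theorem [7, Theorem 2.3], in which the subspace is arbitrary. The norm again combines $\|x\|$ and $d(x,N)$, with different weights. We write $f^*(x^*)=\sup_x\{\langle x,x^*\rangle-f(x)\}$ for the conjugate of $f$, and $N^\perp$ for the annihilator of $N$. In [7] the relation $z^*\in\partial f(z)$ appears in the equivalent form $z\in\partial f^*(z^*)$, and $d(x,N)$ is written $\|x\|_{N^\perp}$.

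THEOREM 2.1. [*Luna*]. *Let $N$ be any subspace of the Banach space $E$, and let $f$ be l.s.c., proper and convex on $E$. Let $y\in E$ and $y^*\in\operatorname{dom}f^*$ satisfy*
$$f^*(y^*+n^*)\ge f^*(y^*)+\langle y,n^*\rangle\qquad(n^*\in N^\perp).$$
*Given $\varepsilon>0$, one can find $z\in\operatorname{dom}f$ and $z^*\in\partial f(z)$ with*
$$d(z-y,N)\le\varepsilon,\qquad\|y^*-z^*\|\le\varepsilon,\qquad|\langle z,y^*-z^*\rangle|\le\varepsilon .$$

*Proof.* The function $F=f-\langle\cdot,y^*\rangle+f^*(y^*)$ has infimum $0$. Hence
$$G(x)=\inf_{u\in E}\,\{F(u)+d(u-x,N)\}$$
is real-valued and convex, and $G\le F$. By (c) there is a linear functional $n^*$ with
$$\langle x,n^*\rangle\le G(y+x)-G(y)\le d(x,N)\qquad(x\in E).$$
It follows that $n^*\in N^\perp$ and that $\langle x,n^*\rangle-F(x)\le\langle y,n^*\rangle-G(y)$ for all $x$. The supremum of the left side is $f^*(y^*+n^*)-f^*(y^*)$, so the hypothesis forces $G(y)\le0$.

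We may take $\varepsilon\le1$. Put $\delta=\varepsilon/(3+\|y\|)$ and choose $a\in E$ with $F(a)+d(a-y,N)<\delta^2$. Apply Proposition 1.2 to
$$h(x)=F(a+x)-F(a),\qquad p(x)=\frac{\delta\|x\|}{1+\|a\|}+\delta\,d(x,N).$$
This is allowed because $h>-\delta^2$ everywhere. We obtain $w$ and $w^*\in\partial h(w)$ with $p(w)<\delta^2$ and $|w^*|\le p$.

Set $z=a+w$ and $z^*=y^*+w^*$, so that $z^*\in\partial f(z)$. Then $d(z-y,N)\le\delta^2+\delta\le\varepsilon$ and $\|w^*\|\le2\delta\le\varepsilon$. Since $d(a,N)\le\delta^2+\|y\|$, we also have
$$|\langle z,w^*\rangle|\le p(a)+p(w)\le\delta+\delta(\delta^2+\|y\|)+\delta^2\le\varepsilon .\qquad∎$$

## REFERENCES

1. J. M. Borwein, *A note on ε-subgradients and maximal monotonicity*, Pacific J. Math., **103** (1982), 307–314.

2. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., **16** (1965), 605–611.

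3. I. Ekeland, *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.), **1** (1979), 443–474.

4. J.-B. Hiriart-Urruty, *Lipschitz r-continuity of the approximate subdifferential of a convex function*, Math. Scand., **47** (1980), 123–134.

5. R. C. James, *Characterizations of reflexivity*, Studia Math., **23** (1964), 205–216.

6. F. Jules and M. Lassonde, *Subdifferential test for optimality*, J. Global Optim., **59** (2014), 101–106.

7. G. Luna, *Subdifferentials of convex functions on Banach spaces*, Pacific J. Math., **47** (1973), no. 1.

8. P. D. Taylor, *Subgradients of a convex function obtained from a directional derivative*, Pacific J. Math., **44** (1973), 739–747.
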